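# Short Proofs for Partial Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

In $k$-partial set cover we look for a cheapest collection of sets that covers at least $k$ elements. Gandhi, Khuller and Srinivasan proved that a primal-dual algorithm is an $f$-approximation when every element lies in at most $f$ sets and $f\ge 2$. We give a short proof of this theorem, for the same algorithm, that uses no linear program and no local ratio argument. It adds one counting inequality to the textbook proof for full coverage. The same inequality also analyzes a known variant that needs no guessing. For unit costs and sets of size at most three, we reprove their bound of $\frac43 OPT+\frac23$ for semi-local optimization, with three short lemmas in place of nine.

**Key Words and Phrases:** Approximation algorithms, partial covering, set cover, vertex cover, pricing, local search.

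## 1 Introduction

The usual analysis of set cover with bounded frequency puts prices on the elements. Each chosen set is paid for by its elements, each element pays at most $f$ times, and the optimal cover costs at least the total price. The last step fails for partial covering, because the optimum may skip the elements that the algorithm has charged.

We show that the optimum gains nothing by skipping them. If prices rise uniformly, the elements covered first are the cheapest ones. Any other choice of at least as many elements therefore has at least the same total price. This observation gives the main theorem of Gandhi, Khuller and Srinivasan [8, Theorem 2.1].

### 1.1 Problem Definitions and Previous Work

- **$k$-Partial Set Cover:** The input is a set $\mathcal T$ of $n$ elements, a collection $\mathcal S=\{S_1,\dots,S_m\}$ with union $\mathcal T$, nonnegative rational costs $c$, and an integer $1\le k\le n$. A subcollection is *feasible* if it covers at least $k$ elements, and $OPT$ is the least cost of a feasible subcollection. Partial vertex cover is the case in which elements are edges and sets are vertices.

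  *Previous Results:* Suppose each element lies in at most $f\ge2$ sets. The proof of the ratio $f$ in [8] uses an LP relaxation, its dual, and weak duality for a modified instance. The simplest LP-free proof we know is Bar-Yehuda's [2]. It truncates set sizes at the remaining demand, keeps the cover minimal, proves a counting lemma for minimal covers, and applies a local ratio induction. For graphs there are also proofs by LP rounding [4, 6, 11] (see also [1]), by Lagrangian relaxation [9], and by a faster primal-dual algorithm [12].

- **Set Cover for Small Sets:** This is the case of unit costs and sets of size at most three.

  *Previous Results:* Duh and Fürer [7] obtained the ratio $4/3$ for full coverage by semi-local optimization. The partial version is Theorem 3.10 of [8], whose proof has nine lemmas and six figures of cases. We know of no other proof.

### 1.2 Methods and Results

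- **$k$-Partial Set Cover:** We prove the ratio $f$ for the algorithm of [8], for all $f\ge2$ and arbitrary nonnegative costs. The prices are those of Bar-Yehuda and Even [3] and Clarkson [5], handled as in the textbook pricing method [10]. The guess of the costliest optimal set, and its use to pay for the last set, come from [8].

  Our contribution is to compare prices directly with the optimal cover, through inequality (1) below. This inequality is the only part of weak duality that the argument needs. It replaces both linear programs and the modified instance of [8], and it needs none of the truncation, minimality or induction of [2]. The earlier proofs are not long, so the saving here is mainly in machinery.

- **Set Cover for Small Sets:** We prove the bound $\frac43OPT+\frac23$, again for the algorithm of [8]. The two exchange arguments go back to Duh and Fürer [7], and [8] explains why they break down for partial covers. We repair them by extending both the algorithm's cover and the optimal cover to partitions of the whole ground set. This removes most of the case analysis.

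All proofs are self-contained, apart from the fact that maximum matchings can be found in polynomial time. We do not treat the randomized, geometric or planar results of [8].

## 2 $k$-Partial Set Cover

Each element $e$ has a price $u_e\ge0$. Write $u(W)=\sum_{e\in W}u_e$, and call a set $S$ *tight* if $u(S)=c(S)$. Figure 1 restates the algorithm of [8]. There the elements of the guessed set $S_j$ are deleted; here they keep price zero, which has the same effect.

```
SetCover(T, S, c, k)
  sort the sets so that c(S_1) ≤ ... ≤ c(S_m)
  for each j such that {S_1, ..., S_j} is feasible
      C_j ← {S_j};  set all prices to 0
      while C_j is not feasible
          raise the prices of all uncovered elements at the same rate,
              until some S in {S_1, ..., S_(j-1)} \ C_j is tight
          add S to C_j
  return the cheapest C_j
```

*Figure 1: The algorithm of Gandhi, Khuller and Srinivasan.*

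During iteration $j$ we have $u(S_i)\le c(S_i)$ for all $i<j$. A set added in the while loop stays tight, since the prices of its elements stop rising. An iteration makes at most $m$ raises, and each multiplies the common denominator of the prices and costs by at most $n$. The running time is thus polynomial.

**Theorem 2.1** *If every element lies in at most $f$ sets and $f\ge2$, then* SetCover *returns a feasible collection of cost at most $f\cdot OPT$.*

**Proof** Let $\mathcal O$ be an optimal solution and $S_h$ its member of largest index. Consider iteration $h$ and its final prices. If $S_h$ alone is feasible, we are done. Otherwise write $\mathcal C_h=\{S_h\}\cup\mathcal A\cup\{L\}$, where $L$ is the last set added and $\mathcal A$ consists of the sets added between $S_h$ and $L$.

Let $X$ be the set of elements covered before $L$ was added, and $Y$ the set covered by $\mathcal O$. Then $|X|<k\le|Y|$. Every element outside $X$ took part in every raise, so it has the highest price, say $z$. Hence $u(X\setminus Y)\le z|X\setminus Y|\le z|Y\setminus X|=u(Y\setminus X)$, that is,

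$$u(X)\le u(Y).\tag{1}$$

The sets of $\mathcal A$ are tight and $u(S_h)=0$, so

$$c(\mathcal A)=\sum_{S\in\mathcal A}u(S)\le f\,u(X)\le f\,u(Y)\le f\sum_{S\in\mathcal O\setminus\{S_h\}}u(S)\le f\,\bigl(OPT-c(S_h)\bigr).$$

The two remaining sets, $S_h$ and $L$, together cost at most $2c(S_h)\le f\,c(S_h)$. ■

**Corollary 2.2** SetCover *is a 2-approximation algorithm for weighted $k$-partial vertex cover.*

### 2.1 Removing the Guess

This subsection is not needed for Theorem 2.1. It shows that (1) also handles the single-run algorithm that Mestre [12] gave for graphs. The algorithm, and the idea of examining the first optimal set that it discards, are his.

Start with $\mathcal C=\emptyset$, $\mathcal R=\mathcal S$ and zero prices, and repeat the following steps.

1. For each $S\in\mathcal R$ such that $\mathcal C\cup\{S\}$ is feasible, record this collection and discard $S$ from $\mathcal R$.
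2. If no set of $\mathcal R$ contains an uncovered element, stop. Otherwise raise the prices of the uncovered elements uniformly until a set of $\mathcal R$ is tight, and move that set to $\mathcal C$.

**Theorem 2.3** *If every element lies in at most $f$ sets and $f\ge2$, then some recorded collection costs at most $f\cdot OPT$.*

**Proof** Let $\mathcal O$ be optimal, with union $Y$. Some set of $\mathcal O$ is discarded, since otherwise $\mathcal C$ would end up covering $Y$, and $\mathcal C$ is never feasible. Stop the run when the first such set $B$ is discarded. At this moment $u(S)\le c(S)$ for all $S\in\mathcal O$. So, with $\delta=c(B)-u(B)\ge0$, we have $u(Y)+\delta\le OPT$.

If $\mathcal C=\emptyset$, then $\{B\}$ is recorded and we are done. Otherwise let $L$ be the last set added, and let $X$ be the set of elements covered before it. Each of $X$, $X\cup L$ and $X\cup B$ has fewer than $k$ elements, because $L$ and $B$ survived the previous Step 1. All elements outside $X$ have the highest price, so the proof of (1) applies to each of these three sets.

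An element of $X$ lies in at most $f$ sets of $\mathcal C\cup\{B\}$, and any other element can lie only in $L$ and $B$. Therefore

$$c(\mathcal C\cup\{B\})\le(f-2)\,u(X)+u(X\cup L)+u(X\cup B)+\delta\le f\,u(Y)+\delta\le f\cdot OPT.\qquad ■$$

## 3 Set Cover for Small Sets

**Problem:** All sets have unit cost and at most three elements. Cover at least $k$ elements with as few sets as possible.

As in [7, 8], we allow every nonempty subset of a given set to be used, so covers may be taken to be disjoint. The available sets are called *triples*, *pairs* and *singletons*.

A *packing* is a collection $P$ of disjoint triples. Extend it to a partition of $\mathcal T$ by adding a maximum matching of pairs on the remaining elements, and making all other elements singletons. The *completion* of $P$ takes all its triples, and then takes pairs and finally singletons of this partition until at least $k$ elements are covered.

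One completion is better than another if it has fewer sets. Ties are broken first by fewer singletons and then by more elements covered. The semi-local algorithm of [8] starts from any packing. It inserts at most two triples and deletes at most one, as long as this gives a better completion. The three quantities compared are integers between $0$ and $n$, so the algorithm runs in polynomial time.

### 3.1 Analysis

**Notation:**

- $P$ is the final packing, $\tau=|P|$, and $\mathcal A$ is its partition of $\mathcal T$. The pairs and singletons of $\mathcal A$ are its *small* parts.
- $q$ is the number of elements in the triples and pairs of $\mathcal A$.
- $a$ is the number of sets in the completion, and $s=\max\{0,k-q\}$ is the number of its singletons. Primed letters refer to another packing.
- $t=OPT$. Fix $t$ disjoint sets that cover exactly $k$ elements, and let $b_i$ of them have size $i$.
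- $\mathcal B$ is the partition of $\mathcal T$ formed by these $t$ sets and $n-k$ further singletons.

Suppose first that $a\le\tau+1$. Then $3(a-1)<k$, since otherwise the last set of the completion could be dropped. As $k\le3t$, the completion is optimal. We therefore assume $a\ge\tau+2$ in the three lemmas below. The last set is then small, so the number of covered elements satisfies

$$k\le 2a+\tau-s\le k+1.\tag{2}$$

**Lemma 3.1** *(i) Inserting one or two triples into $P$ gives $q'<\min\{q,k\}$. (ii) If $q<k$, then deleting a triple from $P$ gives $q'\le q$.*

**Proof** A violation of (i) has $\tau<\tau'\le a$ and $s'\le s$. A violation of (ii) has $\tau'=\tau-1$ and $s'\le s-1$. In both cases $\tau'-s'\ge\tau-s$.

Since $P$ is locally optimal, $a'\ge a$. The first $a$ sets of the new completion cover at least $2a+\tau'-s'\ge k$ elements, so $a'=a$. But the new completion has either fewer singletons, or equally many singletons and more covered elements. This is a contradiction. ■

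**Lemma 3.2** *Every family $\mathcal X$ of small parts of $\mathcal A$ meets at least $|\mathcal X|$ parts of $\mathcal B$. In particular, $3\tau+q\ge2(k-t)$.*

**Proof** Let $\mathcal X$ be a minimal counterexample, with union $W$. The nonempty intersections of $W$ with the parts of $\mathcal B$ form a partition $\mathcal N$ of $W$ into available sets.

By minimality, $|\mathcal N|=|\mathcal X|-1$, and after removing any one member of $\mathcal X$ the others still meet every member of $\mathcal N$. Hence $\mathcal N$ has no singletons. Since $|W|\le2|\mathcal X|=2|\mathcal N|+2$, it has at most two triples.

Replace $\mathcal X$ by $\mathcal N$ in $\mathcal A$. If $\mathcal N$ has no triple, the same elements are covered by fewer small parts, so the matching was not maximum. Otherwise we have inserted one or two triples without creating a singleton. Then $q'\ge q$, contrary to Lemma 3.1(i).

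For the last statement, $\mathcal A$ has $(n-q)+(q-3\tau)/2$ small parts, and $\mathcal B$ has $t+n-k$ parts. ■

**Lemma 3.3** $s\le b_1$.

**Proof** We may assume $q<k$. Then $\mathcal A$ has $s+n-k$ singletons and $\mathcal B$ has $b_1+n-k$, so it suffices to compare these numbers. Form a bipartite graph that joins each small part of $\mathcal A$ to the parts of $\mathcal B$ it meets. Let $K$ be the component of a singleton $\{x\}\in\mathcal A$.

We claim that every element $y\ne x$ in a $\mathcal B$-part of $K$ lies in a pair of $\mathcal A$. Suppose not, and take a simple path $\{x\},B_0,A_1,B_1,\dots,A_\ell,B_\ell$ with $y\in B_\ell$. Each $A_i$ is a pair, with one element in $B_{i-1}$ and one in $B_i$. So $x$, $y$ and the elements of these $\ell$ pairs can be regrouped into $\ell+1$ pairs, one inside each $B_i$.

If $y$ is a singleton of $\mathcal A$, this enlarges the maximum matching. If $y$ lies in a triple $R\in P$, delete $R$ and use $R\setminus\{y\}$ as one more pair. This gives $q'>q$, contrary to Lemma 3.1(ii). The claim follows.

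Thus $\{x\}$ is the only singleton of $\mathcal A$ in $K$. If $K$ contains $p$ pairs of $\mathcal A$, then its $\mathcal B$-parts contain $2p+1$ elements in total. By Lemma 3.2 there are at least $p+1$ such parts, so one of them is a singleton. Different singletons of $\mathcal A$ lie in different components, and therefore yield different singletons of $\mathcal B$. ■

**Theorem 3.4** *For unit costs and sets of size at most three, the semi-local algorithm covers at least $k$ elements with at most $\frac43OPT+\frac23$ sets.*

**Proof** As noted above, we may assume $a\ge\tau+2$. We first show that

$$3\tau\ge k-2t-2+s.\tag{3}$$

If $q\le k+2$, then $q\le k+2-s$, and (3) follows from Lemma 3.2.

If $q\ge k+3$, then $s=0$ and every triple of $\mathcal B$ meets a triple of $P$. Otherwise inserting it would destroy at most three pairs and leave $q'\ge q-3\ge k$, contrary to Lemma 3.1(i). Hence $3\tau\ge b_3\ge k-2t$, and (3) holds again.

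By Lemma 3.3, $k+s\le k+b_1\le3t$. Together with (2) and (3), this gives

$$6a\le3(k+1)-3\tau+3s\le2(k+s)+2t+5\le8t+5.$$

Since $a$ and $t$ are integers, $3a\le4t+2$. ■

## 4 Concluding Remarks

The proof of Theorem 2.1 extends to the setting of [2], where elements have positive profits $p_e$ and a given total profit must be covered. Raise each $u_e$ at rate $p_e$, let $z$ be the largest value of $u_e/p_e$, and replace cardinalities by total profits in the proof of (1).

The question raised in [8], whether the ratio $H(\Delta)-\frac12$ holds for unit-cost partial cover with sets of size at most $\Delta>3$, is not addressed here.
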